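# A note on the geometry of admissible clustering rules in Exponential Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajkowski and Noble proved that in a conjugate exponential mixture any two clusters of the MAP partition are separated by a hyperplane in the space of the sufficient statistic. We ask whether a clustering rule that violates this geometry can be admissible, in the sense of Wald, for recovering the true partition. It cannot. Unless the clusters lie in the cells of a power diagram, an explicit randomised rounding improves the rule uniformly in the unknown parameters. If the carrier density of the family is known only up to an arbitrarily small relative error, the converse holds too: a non-randomised rule with unequal cluster sizes is admissible if and only if it has this geometry. The converse fails for equal sizes. It also fails for an exactly Normal carrier, where the five classical linkage methods are inadmissible even on the line. Under Binder's loss or the Variation of Information, every partition of a generic planar data set is the output of some admissible rule.

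## 1 Introduction

In a mixture model, observations that share a component parameter form a cluster, and a clustering rule is an estimator of the resulting partition. When the aim is to recover this partition exactly, the Bayes rule is the maximum a posteriori (MAP) partition.

The MAP partition has a rigid geometry. Rajkowski (2019) showed that its clusters have disjoint convex hulls in the Dirichlet Process mixture of Normals with fixed covariance. Rajkowski and Noble (2019) extended this to every conjugate exponential family and every exchangeable prior on partitions, with the hulls taken in the space of the sufficient statistic $T$.

Many popular methods lack this property. Fisher and Van Ness (1971) call a procedure *convex admissible* if its clusters always have disjoint convex hulls. They borrowed the word from decision theory, but their condition is an axiom and involves no risk function. It is natural to ask whether the name can be taken literally. Can a rule with overlapping clusters always be beaten at every value of the parameters? Is a rule with separated clusters safe from being beaten?

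The closest results known to us concern other decision problems. For a scalar parameter with monotone likelihood ratio, sorting is the uniformly best symmetric way to divide populations into ordered groups of given sizes (Bahadur and Goodman, 1952; Eaton, 1967). In general permutation invariant problems the best symmetric rule depends on the unknown parameter (Weinstein, 2021). In testing, convex acceptance regions form a complete class (Birnbaum, 1955; Matthes and Truax, 1967). For Normal mixtures, sharp thresholds for exact recovery are known (Chen and Yang, 2021; Ndaoud, 2022), but they are asymptotic and concern the worst case.

On the geometric side, the vertices of the polytope of cluster sums correspond to power diagrams (Barnes, Hoffman and Rothblum, 1992; Aurenhammer, Hoffmann and Aronov, 1998; Brieden and Gritzmann, 2012). Whitmeyer (2026) gives a recent relative of this correspondence. We use the correspondence as a tool.

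Admissible rules are limits of Bayes rules, so the MAP theorem makes a positive answer to the first question plausible. It supplies no better rule, however, and gives no reason to expect a positive answer to the second. In this note we construct the better rule and prove that, under two conditions, separability is equivalent to admissibility. We also show that neither condition can be dropped. All results hold for a fixed sample size.

## 2 Formal statement of the results

**Conventions and notation.** Bold letters denote sequences, such as $\mathbf x=(x_1,\dots,x_n)$, and $[n]=\{1,\dots,n\}$. "Almost every" (a.e.) refers to Lebesgue measure. A permutation $\sigma$ of $[n]$ acts on partitions in the obvious way, and on sequences by $(\sigma\mathbf x)_{\sigma(i)}=x_i$.

The *shape* of a partition $\mathcal I$ of $[n]$ is the sequence $\lambda=(n_1\ge\dots\ge n_K)$ of its block sizes. A *listing* of $\mathcal I$ is a sequence $\mathbf I=(I_1,\dots,I_K)$ of its blocks with $|I_k|=n_k$. The set of all listings of all partitions of shape $\lambda$ is $O_\lambda$. Functions of partitions are applied to listings by forgetting the order. A partition has *unequal sizes* if $n_1>\dots>n_K$; it then has exactly one listing.

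### 2.1 Clustering rules and admissibility

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set of positive measure, $T\colon\mathcal X\to\mathbb R^p$ a Borel map and $\Theta\subseteq\mathbb R^p$ a nonempty open set. We assume throughout that

$$\{x\in\mathcal X: v^\top T(x)=c\}\ \text{ is a null set for all } v\ne0 \text{ and } c\in\mathbb R. \tag{2.1}$$

A *carrier* is a Borel function $h\colon\mathcal X\to(0,\infty)$ such that $Z_h(\theta)=\int h(x)e^{\theta^\top T(x)}dx$ is finite on $\Theta$. It defines the component densities

$$g_{h,\theta}(x)=h(x)\,e^{\theta^\top T(x)}/Z_h(\theta).$$

This covers, in their natural parameters, the three Normal families of Rajkowski and Noble (2019), in which the covariance is known, known up to scale, or unknown.

For $\boldsymbol\phi\in\Theta^n$, let the observations $x_i\sim g_{h,\phi_i}$ be independent. The true partition $\Pi(\boldsymbol\phi)$ puts $i$ and $j$ together when $\phi_i=\phi_j$. Fix a carrier $h_0$. For $0\le\varepsilon<1$, the model $\mathcal M_\varepsilon$ consists of all pairs $(h,\boldsymbol\phi)$ with $|h/h_0-1|\le\varepsilon$. Thus $\mathcal M_0$ is the usual parametric model. For $\varepsilon>0$ we get a small neighbourhood of it within the exponential tilt model of Anderson (1979).

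**Definition 2.1.** A *rule* is a probability distribution $\delta(\cdot\mid\mathbf x)$ on the partitions of $[n]$ that is Borel in $\mathbf x$ and equivariant, meaning that $\delta(\sigma\mathcal I\mid\sigma\mathbf x)=\delta(\mathcal I\mid\mathbf x)$. Its probability of success is

$$\beta_\delta(h,\boldsymbol\phi)=\mathbb E_{h,\boldsymbol\phi}\,\delta\big(\Pi(\boldsymbol\phi)\mid\mathbf x\big).$$

The rule is *admissible in* $\mathcal M_\varepsilon$ if no rule $\delta'$ has $\beta_{\delta'}\ge\beta_\delta$ on $\mathcal M_\varepsilon$ with strict inequality somewhere.

Equivariance only says that the order of the observations is ignored. In a Bayesian Mixture Model the probability of success is an average of $\beta_\delta$, so an inequality between two such functions carries over to every prior.

### 2.2 Joint separability and rounding

**Definition 2.2.** A partition $\{I_1,\dots,I_K\}$ is *jointly separated at* $\mathbf x$ if there are $a_k\in\mathbb R^p$ and $b_k\in\mathbb R$ such that

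$$a_k^\top T(x_i)+b_k>a_l^\top T(x_i)+b_l\qquad\text{for all } i\in I_k,\ l\ne k. \tag{2.2}$$

In other words, the images of the clusters under $T$ lie in distinct open cells of a power diagram. This implies the pairwise $T$-linear separability of Rajkowski and Noble, and for $K=2$ the two notions coincide. For $K\ge3$ the joint notion is stronger, as the familiar pinwheel shows.

**Example 2.3.** Let $T(x)=x$ on $\mathbb R^2=\mathbb C$. Put $\omega=e^{2\pi i/3}$ and $z=\rho e^{3\pi i/4}$, and take the clusters $\omega^k\{1,z\}$, $k\in\mathbb Z_3$. For small $\rho>0$ both $\omega^{-1}$ and $\omega^{-1}z$ lie below the line through $1$ and $z$, so the clusters are pairwise separated.

If affine functions $L_k$ separated them jointly, then so would the functions $u\mapsto\sum_jL_{k+j}(\omega^ju)$. These are rotations of one another, so their cells are sectors of angle $2\pi/3$ with apex $0$. No such sector contains both $1$ and $z$.

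We now describe how to repair a partition that is not jointly separated. For $\mathbf J\in O_\lambda$ let

$$S(\mathbf J,\mathbf x)=\Big(\sum_{i\in J_1}T(x_i),\dots,\sum_{i\in J_K}T(x_i)\Big)\in\mathbb R^{pK}.$$

For $\mathbf I\in O_\lambda$, let $Q(\mathbf I,\mathbf x)$ be the polytope of probability vectors $q$ on $O_\lambda$ such that

$$\sum_{\mathbf J\in O_\lambda}q(\mathbf J)\,S(\mathbf J,\mathbf x)=S(\mathbf I,\mathbf x). \tag{2.3}$$

Let $Q^*(\mathbf I,\mathbf x)$ consist of those $q\in Q(\mathbf I,\mathbf x)$ that charge only jointly separated partitions. By Lemma 4.1 below, it is nonempty whenever the vectors $T(x_i)$ are distinct. By (2.1) this is so for a.e. $\mathbf x$.

**Definition 2.4.** A *rounding* is a Borel, equivariant Markov kernel $r(\mathcal J\mid\mathcal I,\mathbf x)$ with the following property. For a.e. $\mathbf x$ and every $\mathcal I$, the distribution $r(\cdot\mid\mathcal I,\mathbf x)$ is obtained by forgetting the order in an element of $Q^*(\mathbf I,\mathbf x)$, where $\mathbf I$ is a listing of $\mathcal I$. The *rounded version* of a rule $\delta$ is

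$$\delta^*(\mathcal J\mid\mathbf x)=\sum_{\mathcal I}\delta(\mathcal I\mid\mathbf x)\,r(\mathcal J\mid\mathcal I,\mathbf x).$$

A rounding therefore preserves the cluster sizes exactly and the cluster sums on average. For instance, let $T(x)=x$ and let the data be $0,1,4$. If $\delta$ makes the point $1$ a singleton and joins the other two, then $\delta^*$ isolates $0$ with probability $3/4$ and $4$ with probability $1/4$.

One rounding is closely related to the MAP partition. Fix a positive probability density $\pi$ on $\Theta$, for example a conjugate one, and let

$$f(\mathbf x\mid\mathcal J)=\prod_{J\in\mathcal J}\int_\Theta\prod_{i\in J}g_{h_0,\theta}(x_i)\,\pi(\theta)\,d\theta .$$

This is a density in $\mathbf x$, hence finite a.e. The *posterior rounding* uses the $q\in Q^*(\mathbf I,\mathbf x)$ that maximises $\sum_{\mathbf J}q(\mathbf J)f(\mathbf x\mid\mathbf J)$. If several vertices of $Q^*(\mathbf I,\mathbf x)$ are optimal, it uses their average. On the null set where this is undefined, it does nothing. The resulting kernel is equivariant and does not depend on the listing. It is Borel because the vertices are given by Cramer's rule on finitely many Borel sets.

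### 2.3 Main results

The first theorem says that rounding never hurts, and that it helps whenever it changes anything.

**Theorem 2.5.** *Let $\delta$ be a rule and $\delta^*$ any rounded version of it. Then*

$$\beta_{\delta^*}(h,\boldsymbol\phi)\ge\beta_\delta(h,\boldsymbol\phi)$$

*for every carrier $h$ and every $\boldsymbol\phi\in\Theta^n$.*

*Suppose that, for $\mathbf x$ in a set of positive measure, $\delta$ charges a partition of shape $\lambda$ that is not jointly separated. Then the inequality is strict for every $h$ and every $\boldsymbol\phi$ such that $\Pi(\boldsymbol\phi)$ has shape $\lambda$. In particular, $\delta$ is inadmissible in every $\mathcal M_\varepsilon$.*

The second theorem is a converse. It asks for no relation between the outputs of the rule at different data sets, and in particular the rule need not optimise any criterion.

**Theorem 2.6.** *Let $\varepsilon>0$ and let $\delta$ be a rule.*

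*(a) If $\beta_{\delta'}\ge\beta_\delta$ on $\mathcal M_\varepsilon$, then $\delta'$ agrees with $\delta$ at a.e. $\mathbf x$ at which $\delta(\cdot\mid\mathbf x)$ is a point mass on a jointly separated partition with unequal sizes.*

*(b) Suppose that $\delta$ is non-randomised and its outputs have unequal sizes. Then $\delta$ is admissible in $\mathcal M_\varepsilon$ if and only if its output is jointly separated for a.e. $\mathbf x$.*

*(c) For every non-randomised $\delta$ whose outputs have unequal sizes, the posterior rounding of $\delta$ is admissible in $\mathcal M_\varepsilon$.*

Both theorems are proved in Section 4.

**Corollary 2.7.** *Let $n$ be odd and $\varepsilon>0$. A non-randomised rule that always returns two clusters is admissible in $\mathcal M_\varepsilon$ if and only if they are $T$-linearly separated for a.e. $\mathbf x$. For $T(x)=x$ this is, up to a null set, convex admissibility in the sense of Fisher and Van Ness.*

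*Proof.* Two sizes with an odd sum are unequal, so Theorem 2.6(b) applies. ∎

### 2.4 Example: Normal mixtures with fixed covariance

In this subsection $\mathcal X=\Theta=\mathbb R^d$, $T(x)=x$, and $h_0$ is the density of $\mathcal N(0,\Sigma_0)$. Then $g_{h_0,\theta}$ is the density of $\mathcal N(\Sigma_0\theta,\Sigma_0)$. This model shows the role of each assumption above.

#### 2.4.1 Known carrier

In $\mathcal M_0$ an admissible rule obeys a second constraint. Roughly speaking, its choice between two partitions may depend only on their cluster sums.

**Theorem 2.8.** *Let $\mathcal I\ne\mathcal J$, and let $\mathbf x,\mathbf y$ satisfy $\sum_{i\in B}x_i=\sum_{i\in B}y_i$ for every block $B$ of $\mathcal I$ and every block $B$ of $\mathcal J$. Suppose that $\delta(\mathcal I\mid\cdot)$ is bounded away from zero near $\mathbf x$, and $\delta(\mathcal J\mid\cdot)$ is bounded away from zero near $\mathbf y$. Then $\delta$ is inadmissible in $\mathcal M_0$.*

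The proof is in Section 4.3.

**Corollary 2.9.** *Let $d\ge1$, $K\ge2$ and $n\ge K+2$. Single, complete, average, centroid and Ward linkage are all inadmissible in $\mathcal M_0$, when run with Euclidean distance and uniformly random tie-breaking and stopped at $K$ clusters.*

*Proof.* Put $m=n-K-1\ge1$ and place the data on a line, at positions

$$\mathbf x=(-2,\,2,\,20,\,36,\dots,36,\ \dots),\qquad \mathbf y=(-7,\,7,\,20,\,36,\dots,36,\ \dots).$$

Here $36$ occurs $m$ times, on an index set $B$. The last $K-2$ points are the same in both data sets, and are so remote from each other and from the rest that they remain singletons. Every method first assembles $B$ and then makes two more merges. Recall that Ward's cost for clusters of sizes $a$ and $b$ is $ab/(a+b)$ times the squared distance between their means.

At $\mathbf x$ the next merge forms $\{1,2\}$. The cluster $\{3\}$ is then at distance $16$ from $B$ and at least $18$ from $\{1,2\}$. The corresponding Ward costs are $256m/(m+1)<800/3$. So the output $\mathcal I$ has the blocks $\{1,2\}$ and $\{3\}\cup B$.

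At $\mathbf y$ the gaps are $14,13,16$, so the next merge forms $\{2,3\}$. Its two points are at distances $14$ and $27$ from point $1$, and at distances $29$ and $16$ from $B$. The Ward costs are $\frac23(20.5)^2<\frac{2m}{m+2}(22.5)^2$. So the output $\mathcal J$ has the blocks $\{1,2,3\}$ and $B$.

These comparisons are strict, so the outputs persist near $\mathbf x$ and near $\mathbf y$. Since $x_1+x_2=y_1+y_2$, Theorem 2.8 applies. ∎

For $d=1$, $K=2$ and odd $n\ge5$, single linkage is therefore inadmissible in $\mathcal M_0$. By Corollary 2.7 it is admissible in every $\mathcal M_\varepsilon$ with $\varepsilon>0$. Hence Theorem 2.6(b) fails for $\varepsilon=0$.

#### 2.4.2 Equal sizes

**Example 2.10.** Let $d=3$ and $n=4$. Sort the observations by their first coordinate, and let $\delta$ pair the first with the third and the second with the fourth. Almost every data set is affinely independent, so the output is jointly separated. Nevertheless, $\delta$ is beaten by choosing one of the three pairings at random.

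Both rules fail unless the true shape is $(2,2)$, in which case random guessing succeeds with probability $1/3$. Let $F$ be the distribution function of the first coordinate in one true cluster. Let $U_1,U_2$ be the values of $F$ at the first coordinates of the two members of the other cluster, and put $D=|U_1-U_2|$. The rule $\delta$ succeeds exactly when the clusters interlace.

For $u\in[0,1]$ we have $u(1-u)=\frac16-\sum_{k\ge1}\cos(2\pi ku)/(\pi k)^2$. Since $U_1,U_2$ are independent and identically distributed, the calculation familiar from Watson's $U^2$ statistic gives

$$\beta_\delta=2\,\mathbb E\,D(1-D)=\frac13-2\sum_{k\ge1}\frac{|\mathbb E\,e^{2\pi ikU_1}|^2}{\pi^2k^2}\le\frac13 .$$

This holds for every carrier. The inequality is strict unless $U_1$ is uniform, so it is strict for $h_0$ whenever the first coordinates of the two means differ. Thus $\delta$ is inadmissible in every $\mathcal M_\varepsilon$.

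#### 2.4.3 Comparison of the losses

Bayesian practice often replaces the 0–1 loss by Binder's loss or by the Variation of Information (Binder, 1978; Meilă, 2007; Wade and Ghahramani, 2018). Both have the form

$$\ell(\mathcal I,\mathcal J)=W(\mathcal I)+W(\mathcal J)-2W(\mathcal I\wedge\mathcal J),\qquad W(\mathcal I)=\sum_{I\in\mathcal I}w(|I|). \tag{2.4}$$

Here $\wedge$ is the common refinement, and $w(m)=\binom m2$ or $w(m)=\frac mn\ln m$, respectively. Admissibility under $\ell$ is defined through the expected loss in the usual way.

**Theorem 2.11.** *Let $\mathcal I$ be a partition of $[n]$ and let $x_1,\dots,x_n\in\mathbb R^d$ be distinct. In each of the following cases there is a rule that is admissible in every $\mathcal M_\varepsilon$ and returns $\mathcal I$ throughout a neighbourhood of $\mathbf x$:*

*(a) the loss is 0–1 and $\mathcal I$ is jointly separated at $\mathbf x$;*

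*(b) the loss is Binder's or the Variation of Information, no three of the points are collinear, and $\mathcal I$ is arbitrary.*

The proof is in Section 4.4. Part (a) allows equal sizes. It shows that joint separability is the strongest condition on an individual output that admissibility can impose. Part (b) shows that Theorem 2.5 has no analogue for the other two losses when $d\ge2$.

## 3 Discussion of potential applications

Rounding can be appended to any clustering algorithm, and Definition 2.4 involves only $T$. With $T(x)=x$, one rounding works for all Normal mixtures with a common covariance matrix, known or not. It strictly improves, for example, planar single linkage with two clusters and $n\ge8$, which may return a ring and its centre. With the quadratic statistic, one rounding works for all Normal mixtures.

For rational $T(x_i)$, some rounding can be computed in polynomial time. Indeed, maximising a linear function over $\operatorname{conv}\{S(\mathbf J,\mathbf x):\mathbf J\in O_\lambda\}$ is a transportation problem. If a rational polytope admits polynomial-time linear optimisation, then any of its rational points can be written in polynomial time as a convex combination of vertices (Grötschel, Lovász and Schrijver, 1988, Theorems 6.4.9 and 6.5.11). The partition behind each vertex is found by linear programming, and sorting the data first makes the procedure equivariant. We make no such claim for the posterior rounding.

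The results have limits. We have not quantified the gain in Theorem 2.5, and exact recovery is a demanding criterion when the components overlap. Admissibility is also only a minimal requirement. The proof of Theorem 2.6 rests on the behaviour of rules at nearly equal component parameters, and does not show that every separated rule performs well. Finally, we do not characterise the admissible rules with equal sizes. Example 2.10 and Theorem 2.11(a) show that such a characterisation cannot examine one output at a time.

## 4 Proofs

We write $H(\mathbf x)=\prod_ih(x_i)$ and $H_0(\mathbf x)=\prod_ih_0(x_i)$. For a shape $\lambda$ with $K$ blocks, $\Gamma_\lambda$ is the group of permutations $\gamma$ of $[K]$ such that $n_{\gamma(k)}=n_k$ for all $k$. Every partition of shape $\lambda$ has $|\Gamma_\lambda|$ listings.

### 4.1 Proof of Theorem 2.5

The first lemma is the known correspondence cited in the introduction. We include a short proof of the form we need.

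**Lemma 4.1.** *Let the vectors $t_i=T(x_i)$ be distinct, and let $P=\operatorname{conv}\{S(\mathbf L,\mathbf x):\mathbf L\in O_\lambda\}$.*

*(i) If $\mathbf J\in O_\lambda$ satisfies (2.2), then it is the only maximiser of $\langle\mathbf a,S(\cdot,\mathbf x)\rangle$ on $O_\lambda$. Hence $Q(\mathbf J,\mathbf x)$ contains only the point mass at $\mathbf J$.*

*(ii) If $S(\mathbf J,\mathbf x)$ is a vertex of $P$, then $\mathbf J$ is jointly separated. Hence $Q^*(\mathbf I,\mathbf x)\neq\emptyset$ for every $\mathbf I\in O_\lambda$.*

*Proof.* (i) For $\mathbf L\in O_\lambda$ we have

$$\langle\mathbf a,S(\mathbf L,\mathbf x)\rangle+\sum_kn_kb_k=\sum_k\sum_{i\in L_k}(a_k^\top t_i+b_k).$$

By (2.2), the right side is largest exactly when $\mathbf L=\mathbf J$.

(ii) Choose $\mathbf a$ such that $\langle\mathbf a,\cdot\rangle$ is maximised on $P$ only at $S(\mathbf J,\mathbf x)$. In the complete directed graph on $[K]$, give the edge $k\to l$ the length

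$$c_{kl}=\min_{i\in J_k}(a_k-a_l)^\top t_i.$$

Take a simple directed cycle. Along each of its edges $k\to l$, move a minimising index from $J_k$ to $J_l$, and call the result $\mathbf L\in O_\lambda$. Each block on the cycle trades one vector for a different one, so $S(\mathbf L,\mathbf x)\ne S(\mathbf J,\mathbf x)$. The length of the cycle equals $\langle\mathbf a,S(\mathbf J,\mathbf x)-S(\mathbf L,\mathbf x)\rangle$, and is therefore positive.

Shorten every edge by an amount $\eta>0$ so small that all cycles remain positive. Let $b_l$ be the length of a shortest path from $1$ to $l$. Then $b_l-b_k\le c_{kl}-\eta<c_{kl}$, which gives (2.2). The last assertion follows because $S(\mathbf I,\mathbf x)$ is a convex combination of vertices of $P$. ∎

For a rule $\delta$ and $\boldsymbol\theta\in\Theta^K$, define

$$G^\lambda_\delta(h,\boldsymbol\theta)=\int\sum_{\mathbf J\in O_\lambda}\delta(\mathbf J\mid\mathbf x)\,e^{\langle\boldsymbol\theta,S(\mathbf J,\mathbf x)\rangle}H(\mathbf x)\,d\mathbf x. \tag{4.1}$$

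This is a sum of Laplace transforms that are finite on the open set $\Theta^K$. It is therefore smooth in $\boldsymbol\theta$ and may be differentiated under the integral sign.

**Lemma 4.2.** *Let $\mathbf I\in O_\lambda$, let $\theta_1,\dots,\theta_K\in\Theta$ be distinct, and let $\phi_i=\theta_k$ for $i\in I_k$. Then*

$$\beta_\delta(h,\boldsymbol\phi)=\frac{G^\lambda_\delta(h,\boldsymbol\theta)}{|O_\lambda|\prod_kZ_h(\theta_k)^{n_k}}.$$

*Proof.* The term $\mathbf J=\mathbf I$ in (4.1) integrates to $\beta_\delta(h,\boldsymbol\phi)\prod_kZ_h(\theta_k)^{n_k}$. Every other $\mathbf J$ has the form $\sigma\mathbf I$. By equivariance, the substitution $\mathbf x\mapsto\sigma\mathbf x$ shows that its term has the same integral. ∎

*Proof of Theorem 2.5.* Fix $h$, $\lambda$ and distinct $\theta_1,\dots,\theta_K\in\Theta$. The function

$$\Phi(s_1,\dots,s_K)=\sum_{\gamma\in\Gamma_\lambda}\exp\Big(\sum_k\theta_k^\top s_{\gamma(k)}\Big)$$

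is convex. Its value at $S(\mathbf I,\mathbf x)$ is the same for all listings $\mathbf I$ of a given partition $\mathcal I$. Grouping the terms of (4.1) by partition gives

$$G^\lambda_\delta(h,\boldsymbol\theta)=\int\sum_{\mathcal I\text{ of shape }\lambda}\delta(\mathcal I\mid\mathbf x)\,\Phi\big(S(\mathbf I,\mathbf x)\big)H(\mathbf x)\,d\mathbf x.$$

A rounding preserves the shape. Hence $G^\lambda_{\delta^*}$ is given by the same formula with $\Phi(S(\mathbf I,\mathbf x))$ replaced by $\sum_{\mathbf J}q(\mathbf J)\Phi(S(\mathbf J,\mathbf x))$, for some $q\in Q^*(\mathbf I,\mathbf x)$. By (2.3) and Jensen's inequality,

$$\sum_{\mathbf J}q(\mathbf J)\,\Phi\big(S(\mathbf J,\mathbf x)\big)\ge\Phi\big(S(\mathbf I,\mathbf x)\big). \tag{4.2}$$

Lemma 4.2 now gives $\beta_{\delta^*}\ge\beta_\delta$.

For strictness, let $\mathbf J\ne\mathbf I$. Then

$$\langle\boldsymbol\theta,S(\mathbf J,\mathbf x)-S(\mathbf I,\mathbf x)\rangle=\sum_iv_i^\top T(x_i),$$

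where some $v_i$ is nonzero because the $\theta_k$ are distinct. By (2.1) and Fubini's theorem, this quantity is nonzero for a.e. $\mathbf x$. If $\mathcal I$ is not jointly separated, then $q(\mathbf I)=0$. Under $q$, the variable $\langle\boldsymbol\theta,S(\mathbf J,\mathbf x)\rangle$ therefore differs from its mean. Jensen's inequality is then strict for the term of $\Phi$ with $\gamma=\mathrm{id}$, so (4.2) is strict. Integrating over a set of positive measure gives the claim. ∎

### 4.2 Proof of Theorem 2.6

The key step is that the constraints used to define a rounding are forced on every improvement, at almost every data set. The proof uses the completeness of the order statistic (Halmos, 1946; Fraser, 1954), in the way completeness is used in the theory of unbiased tests.

**Lemma 4.3.** *Let $\varepsilon>0$, suppose that $\beta_{\delta'}\ge\beta_\delta$ on $\mathcal M_\varepsilon$, and put $\Delta=\delta'-\delta$. Then for every shape $\lambda$ and a.e. $\mathbf x$,*

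$$\sum_{\mathbf J\in O_\lambda}\Delta(\mathbf J\mid\mathbf x)=0\qquad\text{and}\qquad\sum_{\mathbf J\in O_\lambda}\Delta(\mathbf J\mid\mathbf x)\,S(\mathbf J,\mathbf x)=0. \tag{4.3}$$

*Proof.* Fix $h$ with $|h/h_0-1|\le\varepsilon$, and put $D^\lambda=G^\lambda_{\delta'}(h,\cdot)-G^\lambda_\delta(h,\cdot)$. By Lemma 4.2, $D^\lambda(\boldsymbol\theta)\ge0$ when the $\theta_k$ are distinct. By continuity this holds on all of $\Theta^K$.

Fix $\theta_0\in\Theta$ and put $E(\mathbf x)=\exp\big(\theta_0^\top\sum_iT(x_i)\big)$. At the point $(\theta_0,\dots,\theta_0)$, every exponential in (4.1) equals $E(\mathbf x)$. Since $\delta$ and $\delta'$ both have total mass one,

$$\sum_\lambda\frac{D^\lambda(\theta_0,\dots,\theta_0)}{|\Gamma_\lambda|}=\int\sum_{\mathcal J}\Delta(\mathcal J\mid\mathbf x)\,E(\mathbf x)H(\mathbf x)\,d\mathbf x=0.$$

The summands on the left are nonnegative, so each is zero. Thus $D^\lambda$ attains its minimum over the open set $\Theta^K$ at $(\theta_0,\dots,\theta_0)$, and its gradient vanishes there too.

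Let $U(\mathbf x)$ be the first sum in (4.3), or any coordinate of the second. We have shown that

$$\int U(\mathbf x)E(\mathbf x)\prod_ih(x_i)\,d\mathbf x=0\qquad\text{whenever } |h/h_0-1|\le\varepsilon. \tag{4.4}$$

The function $UEH_0$ is integrable. By equivariance, it is symmetric in $x_1,\dots,x_n$.

Take Borel sets $A_1,\dots,A_n\subseteq\mathcal X$, and apply (4.4) to $h=h_0\big(1+\sum_jc_j\mathbf 1_{A_j}\big)$ with $|c_j|\le\varepsilon/n$. The left side of (4.4) is a polynomial in $c_1,\dots,c_n$ that vanishes near the origin. Its coefficient of $c_1\cdots c_n$ is

$$n!\int_{A_1\times\dots\times A_n}UEH_0\,d\mathbf x,$$

which must therefore be zero. An integrable function whose integral over every measurable rectangle vanishes is zero a.e. Since $EH_0>0$, we get $U=0$ a.e. ∎

*Proof of Theorem 2.6.* For a shape with unequal sizes, listings and partitions are the same thing. So if $\beta_{\delta'}\ge\beta_\delta$ on $\mathcal M_\varepsilon$, Lemma 4.3 gives

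$$\delta'(\cdot\mid\mathbf x)\in Q(\mathbf I,\mathbf x) \tag{4.5}$$

for a.e. $\mathbf x$ at which $\delta(\cdot\mid\mathbf x)$ is the point mass on some $\mathbf I$ with unequal sizes.

Part (a) follows from (4.5) and Lemma 4.1(i). In part (b), sufficiency follows from (a), and necessity from Theorem 2.5.

For part (c), let $\delta^*$ be the posterior rounding of $\delta$, and suppose that $\beta_{\delta'}\ge\beta_{\delta^*}$ on $\mathcal M_\varepsilon$. We must show that equality holds. By Theorem 2.5 we have $\beta_{\delta'}\ge\beta_\delta$, so (4.5) holds a.e., with $\mathbf I$ the output of $\delta$. In particular, $\delta'$ and $\delta^*$ charge only the shape of that output.

For a shape $\lambda$ put

$$\rho_\lambda(\boldsymbol\theta)=\prod_k\frac{\pi(\theta_k)}{Z_{h_0}(\theta_k)^{n_k}},\qquad F_\lambda(\mathbf s)=\int_{\Theta^K}e^{\langle\boldsymbol\theta,\mathbf s\rangle}\rho_\lambda(\boldsymbol\theta)\,d\boldsymbol\theta .$$

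The function $F_\lambda$ is convex, and $f(\mathbf x\mid\mathbf J)=H_0(\mathbf x)F_\lambda(S(\mathbf J,\mathbf x))$ for $\mathbf J\in O_\lambda$.

Given $q\in Q(\mathbf I,\mathbf x)$, replace each of its atoms $\mathbf J$ by an element of $Q^*(\mathbf J,\mathbf x)$. The result lies in $Q^*(\mathbf I,\mathbf x)$, and by convexity the expectation of $f$ does not decrease. Hence the posterior rounding maximises this expectation over all of $Q(\mathbf I,\mathbf x)$. By (4.5), for every $\lambda$ and a.e. $\mathbf x$,

$$\sum_{\mathbf J\in O_\lambda}\big(\delta^*(\mathbf J\mid\mathbf x)-\delta'(\mathbf J\mid\mathbf x)\big)F_\lambda\big(S(\mathbf J,\mathbf x)\big)\ge0 .$$

Take any carrier $h$ of $\mathcal M_\varepsilon$, multiply by $H(\mathbf x)$ and integrate. Fubini's theorem applies because $H(\mathbf x)F_\lambda(S(\mathbf J,\mathbf x))\le(1+\varepsilon)^nf(\mathbf x\mid\mathbf J)$. We obtain

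$$\int_{\Theta^K}\big(G^\lambda_{\delta^*}(h,\boldsymbol\theta)-G^\lambda_{\delta'}(h,\boldsymbol\theta)\big)\rho_\lambda(\boldsymbol\theta)\,d\boldsymbol\theta\ge0 .$$

The bracket is continuous, and it is nonpositive by assumption and Lemma 4.2. Since $\rho_\lambda>0$, it vanishes identically. Hence $\beta_{\delta'}=\beta_{\delta^*}$ on $\mathcal M_\varepsilon$. ∎

### 4.3 Proof of Theorem 2.8

Let $V_{\mathcal I}\subseteq(\mathbb R^d)^n$ be the subspace of sequences that are constant on the blocks of $\mathcal I$, and define $V_{\mathcal J}$ likewise. By assumption, $\mathbf v=\mathbf y-\mathbf x$ is orthogonal to both. The two subspaces differ, so by symmetry we may assume that $V_{\mathcal I}\not\subseteq V_{\mathcal J}$. The quadratic form

$$A(\boldsymbol\phi)=\operatorname{dist}(\boldsymbol\phi,V_{\mathcal J})^2-\operatorname{dist}(\boldsymbol\phi,V_{\mathcal I})^2$$

is nonnegative on $V_{\mathcal I}$ and nonpositive on $V_{\mathcal J}$. It is positive at some $\boldsymbol\phi$ with $\Pi(\boldsymbol\phi)=\mathcal I$, because such sequences are dense in $V_{\mathcal I}$.

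Choose $c>0$ and a ball $N$ around $\mathbf x$ such that $\delta(\mathcal I\mid\cdot)\ge c$ on $N$ and $\delta(\mathcal J\mid\cdot)\ge c$ on $N+\mathbf v$. Let $\psi\ge0$ be a nonzero smooth function with compact support in $N$. Put $\chi=A(\partial)\psi$, where $A(\partial)$ is the second order differential operator obtained by substituting partial derivatives for the variables of $A$. With $\chi_+$ and $\chi_-$ the positive and negative parts of $\chi$, define

$$D(\mathbf u)=\frac{\chi_+(\mathbf u-\mathbf v)-\chi_-(\mathbf u)}{H_0(\mathbf u)} .$$

This function is bounded. It can be positive only on $N+\mathbf v$ and negative only on $N$. So for small $\eta>0$ we may add $\eta D(\mathbf u)$ to $\delta(\mathcal I\mid\mathbf u)$ and subtract it from $\delta(\mathcal J\mid\mathbf u)$, and still have a probability distribution. Call it $\delta_0(\cdot\mid\mathbf u)$. It need not be equivariant, but $\beta_{\delta_0}$ is defined by the same formula.

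For $\boldsymbol\phi\in V_{\mathcal I}\cup V_{\mathcal J}$ we have $\langle\boldsymbol\phi,\mathbf v\rangle=0$. Integrating by parts twice gives

$$\int D(\mathbf u)e^{\langle\boldsymbol\phi,\mathbf u\rangle}H_0(\mathbf u)\,d\mathbf u=\int\chi(\mathbf u)e^{\langle\boldsymbol\phi,\mathbf u\rangle}d\mathbf u=A(\boldsymbol\phi)\int\psi(\mathbf u)e^{\langle\boldsymbol\phi,\mathbf u\rangle}d\mathbf u .$$

Thus $\beta_{\delta_0}-\beta_\delta$, evaluated at $(h_0,\boldsymbol\phi)$, is a positive multiple of $A(\boldsymbol\phi)$ if $\Pi(\boldsymbol\phi)=\mathcal I$. It is a positive multiple of $-A(\boldsymbol\phi)$ if $\Pi(\boldsymbol\phi)=\mathcal J$, and it is zero otherwise. It is therefore nonnegative everywhere and positive somewhere.

Finally, put $\delta'(\mathcal C\mid\mathbf u)=\frac1{n!}\sum_\sigma\delta_0(\sigma\mathcal C\mid\sigma\mathbf u)$. This is a rule, and $\beta_{\delta'}(h_0,\boldsymbol\phi)$ is the average of $\beta_{\delta_0}(h_0,\sigma\boldsymbol\phi)$ over $\sigma$. Since $\beta_\delta$ is invariant under permutations of $\boldsymbol\phi$, the rule $\delta'$ dominates $\delta$ in $\mathcal M_0$. ∎

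### 4.4 Proof of Theorem 2.11

**Lemma 4.4.** *Let $\ell$ be any of the three losses, and let $\nu$ be a probability distribution on the partitions that are jointly separated at $\mathbf x$. If $\mathcal I$ is the only minimiser of $\mathcal C\mapsto\sum_{\mathcal J}\nu(\mathcal J)\ell(\mathcal C,\mathcal J)$, then the conclusion of Theorem 2.11 holds.*

*Proof.* Let $\mathbf J\in O_\lambda$ satisfy (2.2). The strict inequalities force the vectors $a_k$ to be distinct. Put $\phi_i=Ra_k$ for $i\in J_k$, and take the uniform prior on the permutations of $\boldsymbol\phi$, with carrier $h_0$. The posterior weight of $\mathbf L\in O_\lambda$ at $\mathbf x$ is proportional to $\exp\big(R\langle\mathbf a,S(\mathbf L,\mathbf x)\rangle\big)$. By Lemma 4.1(i), the posterior concentrates on $\mathbf J$ as $R\to\infty$.

Mix these priors over the support of $\nu$, with weights proportional to $\nu(\mathcal J)$ divided by the corresponding marginal density at $\mathbf x$. Then add a small mass, spread uniformly over the permutations of one sequence $\boldsymbol\phi$ of each shape. The resulting prior is finitely supported and permutation invariant, and it charges every partition. Its posterior on partitions at $\mathbf x$ can be made arbitrarily close to $\nu$. We may therefore assume that $\mathcal I$ is the only Bayes action at $\mathbf x$, and hence, by continuity, near $\mathbf x$. Let $\delta$ be the Bayes rule, with ties broken uniformly at random.

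For $\mathcal C\ne\mathcal C'$, the difference of the posterior losses at $\mathbf u$ is a positive multiple of

$$\sum_{\boldsymbol\phi}c_{\boldsymbol\phi}\big(\ell(\mathcal C,\Pi(\boldsymbol\phi))-\ell(\mathcal C',\Pi(\boldsymbol\phi))\big)e^{\langle\boldsymbol\phi,\mathbf u\rangle},$$

where the sum runs over the support of the prior and $c_{\boldsymbol\phi}>0$. The terms with $\Pi(\boldsymbol\phi)=\mathcal C$ are nonzero, and distinct exponentials are linearly independent. The sum is thus a nonzero real analytic function of $\mathbf u$, and it vanishes only on a null set.

So the Bayes action is unique a.e. Any rule whose risk does not exceed that of $\delta$ on $\mathcal M_\varepsilon$ is also Bayes for this prior, and therefore equals $\delta$ a.e. ∎

*Proof of Theorem 2.11.* In case (a), apply Lemma 4.4 with $\nu$ the point mass at $\mathcal I$.

In case (b), let $\mathcal P_{ij}$ be the partition whose only non-singleton block is $\{i,j\}$. We first check that it is jointly separated. Let $P$ be the orthogonal projection whose kernel is spanned by $x_j-x_i$, and put $\|u\|^2=|u|^2+M|Pu|^2$. Since no three points are collinear, for large $M$ every point is strictly closer in this norm to the mean of its own block than to the mean of any other block. The affine functions $u\mapsto\|u\|^2-\|u-m\|^2$, with $m$ running over the block means, then satisfy (2.2).

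The same argument with $M=0$ applies to the partition into singletons. If $\mathcal I$ is that partition, we again take $\nu$ to be a point mass.

Otherwise, the set $\mathcal E$ of pairs lying in a common block of $\mathcal I$ is nonempty. Let $\nu$ give mass $\frac12-\eta$ to the one-block partition, which is trivially jointly separated. Spread the remaining mass evenly over the partitions $\mathcal P_{ij}$ with $\{i,j\}\in\mathcal E$. Since $w(1)=0$, formula (2.4) gives

$$\ell(\mathcal C,\{[n]\})=w(n)-W(\mathcal C),\qquad \ell(\mathcal C,\mathcal P_{ij})=W(\mathcal C)+w(2)-2w(2)\,\mathbf 1\{i\sim_{\mathcal C}j\}.$$

Up to an additive constant, the expected loss of $\mathcal C$ under $\nu$ is therefore

$$2\eta\,W(\mathcal C)-(1+2\eta)\,w(2)\,\frac{\#\{\{i,j\}\in\mathcal E: i\sim_{\mathcal C}j\}}{|\mathcal E|}.$$

For small $\eta>0$, every minimiser keeps all pairs of $\mathcal E$ together, so it is a coarsening of $\mathcal I$. Merging blocks strictly increases $W$, because $w(a+b)>w(a)+w(b)$ for $a,b\ge1$. Hence $\mathcal I$ is the only minimiser, and Lemma 4.4 applies. ∎
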